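# Spikes and Optimal Width of ReLU Networks on Nearly Whitened Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On whitened data, a two-layer ReLU network trained with weight decay has a global optimum with two neurons. We determine how many neurons are needed when the whitening is only approximate. We first prove that, for $n\ge3$ linearly independent samples, two neurons are optimal for all labels if and only if the data matrix is spike-free. We then consider any data matrix with $\|AA^T-I\|\le\eta$ and labels with Gaussian noise. The optimal width equals two plus the number of labels in certain explicit intervals, up to a mean error $O(n\eta^{6/5}+\eta+e^{-cn})$. For Gaussian data and labels in dimension $d$, minimum-norm interpolation needs $(1+o(1))\frac{1}{\pi\sqrt2}\sqrt{n^3/d}$ neurons throughout the range $n\ll d\ll n^3$. At $d\asymp n^3$, the number of extra neurons is asymptotically Poisson.

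## 1 Introduction

Ergen and Pilanci (2021) described optimal two-layer ReLU networks through the extreme points of the *rectified ellipsoid*
$$\mathcal Q_A=\{(Au)_+:\|u\|\le1\},$$
where $A\in\mathbb R^{n\times d}$ is the data matrix. They called $A$ *spike-free* if $\mathcal Q_A$ is the part of the ellipsoid $\{Au:\|u\|\le 1\}$ in the nonnegative orthant, and showed that two neurons are then optimal. For whitened data, $AA^T=I$, they found these neurons in closed form. This gives an $\ell_0$-$\ell_1$ equivalence: weight decay selects a sparsest interpolant. For general data, their bound on the optimal width is $n+1$.

High-dimensional random data, and data whitened with a ridge term, are only close to white. We therefore ask: *how does the optimal width move from $2$ towards $n$ as the whitening deteriorates?* We answer with an asymptotically exact count.

### 1.1 Related work

The closest work is Ergen and Pilanci (2021), in particular their Theorem 4 on spike-free data and their Lemma 10 and Theorem 9 on whitened data. Sahiner et al. (2021) and Ergen and Pilanci (2023) also use spike-freeness as a sufficient condition. Upper bounds on the number of neurons appear in de Dios and Bruna (2020), Mishkin and Pilanci (2023), and Del Grande et al. (2026). Wang et al. (2022) prove recovery of planted sparse networks. Chistikov et al. (2023) and Boursier et al. (2026) give datasets on which a one-neuron fit does not have minimum norm. We know of no earlier asymptotic formula for the optimal width near whitened data.

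Another line of work studies training dynamics. Boursier et al. (2022) show that gradient flow from small initialization finds the minimum-norm interpolant on exactly orthogonal inputs. Dana et al. (2025) and Lai et al. (2026) treat regression with $d$ of order at least $n^2$. Frei et al. (2023) obtain rank at most two for leaky ReLU classifiers on nearly orthogonal data. Our results show that, with noisy real labels, the global optimum at $d\asymp n^2$ still needs order $\sqrt n$ neurons.

We borrow two ideas. The equivalence of (a) and (b) in Theorem 1 is the finite-dimensional criterion of Beurling and Deny (1958). Reading the size of an active set from a Jacobian, and averaging by Gaussian integration by parts, comes from degrees-of-freedom formulas for the Lasso and its relatives (Zou et al., 2007; Vaiter et al., 2017). Mishkin and Pilanci (2023) give a sensitivity analysis for minimal ReLU networks.

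### 1.2 Our contributions

- We prove that spike-freeness is necessary for two neurons to be optimal for all labels (Theorem 1). Arbitrarily close to whitened data, some labels need $n$ neurons (Proposition 1).
- For every nearly whitened matrix and noisy labels, we give a formula for the optimal width with a nonasymptotic error bound (Theorem 2). It covers both interpolation and positive weight decay.
- For Gaussian data, we find the leading constant of the width and a Poisson limit (Theorem 3). With noisy labels, $\ell_0$-$\ell_1$ equivalence sets in at $d\asymp n^3$.

### 1.3 Overview of our results

The mechanism is as follows. Suppose that the other samples give a neuron the preactivation $g<0$ at sample $i$. If the suitably scaled dual variable of that sample is $k>0$, the neuron can stay inactive or move its preactivation to about $g+k$. The two choices tie at $k=2|g|$, where the output jumps from $0$ to $|g|$. A label inside this jump can only be fitted by mixing active and inactive neurons.

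If $N$ labels lie in such jumps, there are $2^N$ candidate activation patterns. A few of them might serve all $N$ samples, or their interactions might force many more than $N$ into the optimum. We prove that, to leading order, each such label costs exactly one neuron.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi$ for the standard normal density, and $\partial_i$ for $\partial/\partial y_i$. Signs $\sigma\in\{+,-\}$ are identified with $\pm1$. Positive constants $c,C$ may change from line to line.

### 1.4 Organization of the paper

Section 2 introduces the training problem and the spike intervals. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $A$ have linearly independent rows $a_1,\dots,a_n$, and put $K=AA^T$. For $\beta>0$, consider
$$\min\ \frac12\Big\|\sum_j w_j(Au_j)_+-y\Big\|^2+\beta\|w\|_1\quad\text{s.t. }\|u_j\|\le1\ \ \forall j,\tag{1}$$
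over networks of any finite width. For $\beta=0$, we minimize $\|w\|_1$ subject to exact interpolation. After rescaling the neurons, these are the usual weight decay problems. The **optimal width** $m=m(y)$ is the least number of neurons in an optimal network.

### 2.1 Convex duality and extreme points

We use Theorems 1 and 8 of Ergen and Pilanci (2021) in the following form. Optimal networks exist, and the dual problem maximizes $v^Ty-\frac\beta2\|v\|^2$ over
$$\mathcal V=\{v:|v^T(Au)_+|\le\|u\|\ \text{for all }u\}.$$
Write the output weights as $\sigma_jw_j$ with $w_j>0$. A network and a vector $v\in\mathcal V$ are primal and dual optimal if and only if
$$y=\beta v+\sum_j\sigma_jw_j(Au_j)_+,\qquad \sigma_jv^T(Au_j)_+=\|u_j\|=1\ \ \forall j.\tag{2}$$

**Lemma 1.** *Let $v\in\mathcal V$ and $\sigma v^T(Au)_+=\|u\|=1$. Then $u=A^T\lambda$ for some $\lambda$, and $z=Au$ satisfies the following.*

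*(i) If $z_i>0$, then $\lambda_i=\sigma v_i$. If $z_i<0$, then $\lambda_i=0$. If $z_i=0$, then $\sigma v_i\le\lambda_i\le0$.*

*(ii) If $\sigma v_i>0$, then $|z_i|\ge \sigma v_i/(2(K^{-1})_{ii})$.*

*For each $v$, there are finitely many such pairs $(\sigma,u)$.*

For an optimal network, we write $u_j=A^T\lambda_j$, $z_j=Au_j$, and $\rho_\sigma=\sum_{j:\sigma_j=\sigma}w_j$.

### 2.2 Spike intervals

Put
$$y^\sigma=(\sigma y)_+,\qquad \hat y^\sigma=y^\sigma/\|y^\sigma\|,\qquad r_\sigma=(\|y^\sigma\|-\beta)_+,$$
with $\hat y^\sigma=0$ if $y^\sigma=0$. When $K=I$, the closed-form optimum has neurons $A^T\hat y^\sigma$ and output weights $\sigma r_\sigma$.

Let $E$ be $K$ with its diagonal set to zero, and define
$$g^\sigma=r_\sigma E\hat y^\sigma,\qquad \ell_i^\sigma=(-g_i^\sigma)_+,\qquad b_i^\sigma=\frac{2\beta}{r_\sigma}\ell_i^\sigma-\Big(g_i^{-\sigma}-\frac{2r_{-\sigma}}{r_\sigma}\ell_i^\sigma\Big)_+ .\tag{3}$$
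Thus $g_i^\sigma$ is the contribution of the other samples to the closed-form preactivation at sample $i$.

We call $(b_i^\sigma,b_i^\sigma+\ell_i^\sigma]$ a **spike interval**. Let
$$T=\{i:\ 0<\sigma y_i-b_i^\sigma\le\ell_i^\sigma\text{ for some }\sigma\},\qquad N=|T|,$$
with $T=\emptyset$ if $r_+r_-=0$. At most one sign can apply to a given $i$, because $b_i^\pm\ge0$ when both lengths are positive. Computing $N$ takes $O(nd)$ operations and no training.

## 3 Main Results

### 3.1 When two neurons always suffice

**Theorem 1.** *Let $n\ge3$ and fix $\beta\ge0$. The following are equivalent.*

*(a) $A$ is spike-free.*

*(b) $(K^{-1})_{il}\le0$ for all $i\ne l$.*

*(c) $\mathcal Q_A$ is convex.*

*(d) $m(y)\le2$ for every $y\in\mathbb R^n$.*

*The equivalence of (a) and (b) holds for every $n$.*

**Corollary 1.** *For every $d\ge n$, a matrix with i.i.d. centered Gaussian entries is spike-free with probability at most $2^{1-n}$.*

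**Remark 1.** Theorem 5 of Ergen and Pilanci (2021) states that this probability tends to one as $d\to\infty$. Corollary 1 shows that the statement needs a correction for $n\ge2$. The quantity $\max_{\|u\|\le1}\|A^\dagger(Au)_+\|$ in their criterion does converge to one in probability, but it can do so from above.

Closeness to whitened data does not control the width for all labels.

**Proposition 1.** *For every $n\ge2$, $\eta>0$ and $\beta\ge0$, there is a matrix with $\|K-I\|\le\eta$ such that $m(y)=n$ on a set of labels of positive measure.*

### 3.2 Structure of optimal networks for nearly whitened data

Fix $c_0,C_0>0$, and let
$$\mathcal Y=\{y:\|y\|\le2C_0\sqrt n,\ r_\pm\ge c_0\sqrt n\}.$$
In this subsection, $\|K-I\|\le\eta$ with $\eta$ sufficiently small. Constants depend only on $c_0$ and $C_0$.

**Lemma 2.** *For $y\in\mathcal Y$, every solution of (2) satisfies*
$$\|\lambda_j-\hat y^{\sigma_j}\|\le C\eta,\qquad\|(\sigma v)_+-\hat y^\sigma\|\le C\eta,\qquad|\rho_\sigma-\hat\rho_\sigma|\le C\eta^2\sqrt n,$$
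*where $\hat\rho_\sigma=r_\sigma+\frac12(\beta-r_\sigma)(\hat y^\sigma)^T(K-I)\hat y^\sigma$.*

Hence the optimal neurons form two tight clusters around the closed-form solution. The next lemma counts the neurons in these clusters.

**Lemma 3.** *One can choose a dual optimum $v(y)$ and an optimal network of width $m(y)\le n$ as semialgebraic functions of $y$. Each $v_i$ is nondecreasing in $y_i$, and $v$ is continuous wherever all labels are nonzero. Define*
$$D_i=\beta+K_{ii}\sum_{j:z_{ji}>0}w_j,\qquad R_i=D_i\,\partial_iv_i,\qquad D=\operatorname{diag}(D_i).$$
*For almost every $y$, the orthogonal projection $\Pi$ onto the span of the vectors $D^{-1/2}(z_j)_+$ has rank $m$, and*
$$\tfrac12(1-\Pi_{ii})\le R_i\le2,\qquad\Big|\sum_iR_i-(n-m)\Big|\le C(\eta m+\eta^2n).$$

### 3.3 A formula for the optimal width

We now let $y\sim\mathcal N(\theta,I_n)$ and assume, for a fixed $B>1$, that
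$$\|\theta\|_\infty\le B,\qquad0\le\beta\le(1-1/B)\min_\sigma\mathbb E\|y^\sigma\|.\tag{4}$$
The second condition keeps both closed-form neurons nonzero with high probability. The matrix $A$ is deterministic here, so the signal $\theta$ may depend on it.

**Theorem 2.** *Suppose that $\|AA^T-I\|\le\eta\le\frac12$ and that (4) holds. There are $c,C>0$, depending only on $B$, such that, with $\varepsilon=n\eta^{6/5}+\eta+e^{-cn}$,*
$$\mathbb E\,|m-2-N|\le C\varepsilon$$
*and*
$$\Big|\,\mathbb Em-2-\sum_{i=1}^n\phi(\theta_i)\,\mathbb E[\ell_i^++\ell_i^-]\,\Big|\le C\varepsilon.$$

The sum is $O(n\eta)$, and Gaussian data attain this order. The excess width is therefore of first order in the whitening error, with a coefficient given by the negative parts of $g^+$ and $g^-$. If $n\to\infty$ and $n\eta^{6/5}\to0$, then $m=2+N$ exactly, with probability tending to one.

### 3.4 Gaussian data and $\ell_0$-$\ell_1$ equivalence

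**Theorem 3.** *Let $A$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of $y$, and assume (4) with deterministic $\theta$. Let $n\to\infty$ and $d/n\to\infty$, and put*
$$\mu=\frac{\mathbb E\|y^+\|+\mathbb E\|y^-\|-2\beta}{\sqrt{2\pi d}}\sum_{i=1}^n\phi(\theta_i).$$

*(i) If $\mu\to\infty$, then $m/\mu\to1$ in probability.*

*(ii) If $\mu\to\mu_0\in[0,\infty)$, then $m-2$ converges in distribution to $\mathrm{Poisson}(\mu_0)$.*

For $\theta=0$ and $\beta=\alpha\sqrt{n/2}$ with fixed $\alpha\in[0,1)$,
$$\mu\sim\frac{1-\alpha}{\pi\sqrt2}\sqrt{\frac{n^3}{d}} .$$
The excess width thus decreases linearly with the weight decay.

When the labels have both signs, the sparsest interpolant has two neurons (Ergen and Pilanci, 2021, Lemma 9). For $\theta=0$ and $d\sim\gamma n^3$, the probability that some sparsest interpolant has minimum norm therefore tends to
$$\exp\Big(-\frac1{\pi\sqrt{2\gamma}}\Big).$$

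## 4 Concluding Remarks

For three or more linearly independent samples, the two-neuron property holds for all labels exactly on the spike-free matrices. Near whitened data, the optimal neurons stay close to the closed-form solution, while their number grows by about one for each label in a spike interval.

Several questions remain. We do not claim that the exponent $6/5$ is optimal. At a fixed ratio $d/n$, our results give only the leading term of $m/n$ as that ratio becomes large. We have also not treated biases or vector outputs.

## Appendix: Proofs of the main results

### A.1 Proofs for the results in Section 2

**Proof of Lemma 1.** The vector $u$ maximizes $\sigma v^T(Au)_+-\frac12\|u\|^2$, so it lies in the row space of $A$. Hence $z$ maximizes $\sigma v^Tz_+-\frac12z^TK^{-1}z$, and $\lambda=K^{-1}z$. The one-sided derivatives in $z_i$ give (i).

If $\sigma v_i>0$, then $z_i\ne0$ by (i). Replacing $z_i$ by $-z_i$ changes the objective by $\sigma v_i|z_i|-2(K^{-1})_{ii}z_i^2$. This change is nonpositive, which gives (ii).

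Finally, the signs of $z$ determine $\lambda$ on $\{z_i\ne0\}$. The equations $(K\lambda)_i=0$ determine the remaining entries. ∎

### A.2 Proofs for the results in Section 3.1

**Proof of Theorem 1.** Put $M=K^{-1}$ and $z_-=(-z)_+$. The matrix $A$ is spike-free exactly when
$$z^TMz-z_+^TMz_+=z_-^TMz_--2z_+^TMz_-$$
is nonnegative for all $z$. Under (b) this holds, strictly unless $z_-=0$. Conversely, taking $z=e_i-te_l$ and letting $t\downarrow0$ gives (b).

Clearly (a) implies (c). Under (c), all neurons of one sign can be merged without raising the cost, which gives (d). It remains to construct labels with $m\ge3$ when (a) fails.

*Step 1: a starting neuron.* After relabeling, we find a set $S\ni1$ such that $A_S$ is spike-free and the unit vector $u\propto A_S^\dagger e_1$ satisfies
$$a_2^Tu<0,\qquad a_3^Tu\le0 .$$
Let $S_0$ be a minimal set of rows that is not spike-free.

If $|S_0|\ge3$, arrange that $1,2,3\in S_0$ and that $M'=K_{S_0S_0}^{-1}$ has $M'_{12}>0$. Take $S=S_0\setminus\{2\}$. Then $a_3^Tu=0$. Since $u$ is a combination of the rows in $S$, we have $M'_{21}a_1^Tu+M'_{22}a_2^Tu=0$, so $a_2^Tu<0$.

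If $S_0=\{1,2\}$, then $K_{12}<0$. When $K_{13}\le0$, take $S=\{1\}$. When $K_{23}\le0$, swap $1$ and $2$ and do the same. Otherwise take $S=\{1,3\}$, for which $a_2^Tu$ has the sign of $K_{12}-K_{13}K_{23}/K_{33}<0$.

Write $u=A^Tv^0$ with $v^0$ supported on $S$. For $\|u'\|\le1$, we have $v^{0T}(Au')_+=u^TA_S^\dagger(A_Su')_+$. Spike-freeness of $A_S$ and the strictness noted above give
$$-1<v^{0T}(Au')_+\le1,\qquad\text{with equality only if }u'=u.\tag{5}$$
The value $-1$ is excluded because it would force $(A_Su')_+=-A_Su$.

*Step 2: a three-way tie.* Let $h(v)=\max_{\|u'\|\le1}v^T(Au')_+$. For $t\ge0$, define
$$v(s,t)=v^0+se_2-te_3,\qquad s(t)=\max\{s:h(v(s,t))\le1\}.$$
The function $s(t)$ is finite, nonnegative, concave and upper semicontinuous, hence continuous. The continuous function $t\mapsto h(-v(s(t),t))$ is below one at $t=0$, by (5). It tends to infinity, as one sees by testing $u'\propto A^\dagger e_3$. Choose $t$ where it equals one, and put $v=v(s(t),t)\in\mathcal V$.

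We now find three signed neuron outputs whose inner product with $v$ is one.

- The first is $f=(Au)_+$, since $f_2=f_3=0$.
- For $s>s(t)$, every maximizer defining $h(v(s,t))$ is active on sample $2$. As $s\downarrow s(t)$, a limit point $u'$ satisfies $v^T(Au')_+=1$ and $a_2^Tu'\ge0$. If $a_2^Tu'=0$, then (5) would give $u'=u$, which is impossible. So $f'=(Au')_+$ has $f_2'>0$.
- Since $h(-v)=1$, there is $f''\in-\mathcal Q_A$ with $v^Tf''=1$.

The vectors $f$ and $f'$ are independent. Suppose that $f''=af+bf'$. Pairing with $v$ gives $a+b=1$, and the second coordinate gives $b\le0$. Then $f$ is a convex combination of $f'$ and $f''$ with positive weight on $f''$. Pairing with $v^0$ contradicts (5). The three vectors are therefore independent.

By (2), $v$ is dual optimal for every $y\in\beta v+\operatorname{cone}(f,f',f'')$. By Lemma 1, all optimal networks for these labels use neurons from one finite list. Finitely many planes cannot cover a three-dimensional cone, so $m(y)\ge3$ for some $y$. ∎

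**Proof of Corollary 1.** Almost surely, no entry of $K^{-1}$ vanishes. Changing the signs of rows preserves the law of $A$ and conjugates $K^{-1}$ by a diagonal sign matrix. At most two of the $2^n$ sign choices make all off-diagonal entries negative. ∎

**Proof of Proposition 1.** Let $K$ have unit diagonal, $K_{1i}=K_{i1}=-\delta$ for $i\ge2$, and zeros elsewhere. Choose $\delta>0$ with $\delta\sqrt n<\min(\eta,\frac12)$, and put $v=(1,2\delta,\dots,2\delta)$.

Since $v\ge0$, we have $\max_{\|u\|\le1}|v^T(Au)_+|=\max_S\|A_S^Tv_S\|$. This norm equals one when $1\in S$ and is smaller otherwise, so $v\in\mathcal V$. For $S=\{1\}\cup S'$, the output of the neuron $A_S^Tv_S$ is
$$(1-2\delta^2|S'|)e_1+\delta\mathbf 1_{S'}.$$
These finitely many vectors span $\mathbb R^n$. Almost every point of their cone is outside the span of any $n-1$ of them. Adding $\beta v$ and using (2) proves the claim. ∎

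### A.3 Proofs for the results in Section 3.2

**Proof of Lemma 2.** Testing $v\in\mathcal V$ with $u=A^\dagger(\sigma v)_+$ gives $\|(\sigma v)_+\|\le1+\eta$. By (2), $\rho_++\rho_-\le v^Ty\le C\sqrt n$.

Put $\delta_j=z_j-\lambda_j=(K-I)\lambda_j$, so that $\|\delta_j\|\le2\eta$. We claim that
$$|\lambda_{ji}-(\sigma_jv_i)_+|\le3|\delta_{ji}|.\tag{6}$$
If $\sigma_jv_i\le0$ and $\lambda_{ji}\ne0$, Lemma 1(i) gives $\lambda_{ji}<0\le z_{ji}$, which proves (6). If $\sigma_jv_i>0$ and $\lambda_{ji}\ne\sigma_jv_i$, then $\lambda_{ji}=0$, and Lemma 1(ii) proves (6). Substituting into (2) yields
$$\Big|y_i-\sum_\sigma\sigma(\beta+\rho_\sigma)(\sigma v_i)_+\Big|\le4\sum_jw_j|\delta_{ji}|.\tag{7}$$

Hence $\|y^\sigma-(\beta+\rho_\sigma)(\sigma v)_+\|\le C\eta\sqrt n$. Since $r_\sigma\ge c_0\sqrt n$, this forces $\rho_\sigma\ge c\sqrt n$. Neurons of both signs therefore exist, and (6) gives $\|(\sigma v)_+\|=1+O(\eta)$. The first two estimates follow.

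For the third, fix $\sigma$ and write $\hat y=\hat y^\sigma$ and $q=\hat y^T(K-I)\hat y$. Let
$$\bar\delta_{ji}=|\delta_{ji}|+n^{-1/2}\sum_kw_k|\delta_{ki}|,\qquad\text{so that }\|\bar\delta_j\|\le C\eta .$$
Take a large constant $C'$ and distinguish two cases.

- If $\hat y_i>C'\bar\delta_{ji}$, then (7) gives $\sigma v_i>4|\delta_{ji}|$. Neuron $j$ is then active at $i$ exactly when $\sigma_j=\sigma$.
- If $0<\hat y_i\le C'\bar\delta_{ji}$, then $v_i$, $\lambda_{ji}$ and $z_{ji}$ are all $O(\bar\delta_{ji})$. These indices contribute $O(\eta^2)$ to inner products with $\hat y$.

Consequently, up to errors $O(\eta^2)$,
$$\hat y^T\lambda_j=\sigma\hat y^Tv\quad\text{and}\quad\hat y^T(z_j)_+=\hat y^T\lambda_j+q\qquad\text{if }\sigma_j=\sigma,$$
while $\hat y^T(z_j)_+=0$ if $\sigma_j=-\sigma$. Expanding $\lambda_j^TK\lambda_j=1$ around $\hat y$ gives $\hat y^T\lambda_j=1-q/2+O(\eta^2)$ when $\sigma_j=\sigma$. Pairing (2) with $\sigma\hat y$ now gives
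$$\|y^\sigma\|=\beta(1-q/2)+\rho_\sigma(1+q/2)+O(\eta^2\sqrt n).$$
Solving for $\rho_\sigma$ finishes the proof. ∎

**Proof of Lemma 3.** In an optimal network of least width, the vectors $f_j=\sigma_j(z_j)_+$ are independent. Indeed, a relation $\sum_jt_jf_j=0$ has $\sum_jt_j=0$ by (2). Moving the weights along it would remove a neuron at no cost. Thus $m\le n$.

A dual optimum is a subgradient of the optimal dual value, which is convex in $y$. This gives monotonicity. The dual optimum is unique if $\beta>0$. If $\beta=0$ and $y_i\ne0$, some neuron of a fixed optimal network is active at $i$, and Lemma 1(i) determines $v_i$. Uniqueness and compactness of $\mathcal V$ give the stated continuity.

We use two standard facts (van den Dries, 1998). Nonempty semialgebraic families admit semialgebraic selections, and semialgebraic functions are $C^1$ on the open cells of a finite decomposition. Thus almost every $y$ has a neighborhood on which the chosen $v,w_j,u_j$ are $C^1$, while $m$, the $\sigma_j$, and the signs of all $z_{ji}$ are constant. We may also assume that all labels are nonzero, so that $D_i>0$.

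For neuron $j$, let $S=\{i:z_{ji}>0\}$ and $Z=\{i:z_{ji}=0\}$. Lemma 1(i) gives $f_j=K_jv$, where $K_j$ is the matrix
$$K_{SS}-K_{SZ}K_{ZZ}^{-1}K_{ZS}$$
padded with zeros. The subtracted term has norm at most $2\eta^2$. With $H=\beta I+\sum_jw_jK_j$, the conditions (2) read
$$y=Hv,\qquad v^TK_jv=1 .$$
Let $F=[f_1,\dots,f_m]$ and $V=\partial v/\partial y$. Differentiating gives
$$I=HV+F\,\frac{\partial w}{\partial y},\qquad F^TV=0 .$$
Put $Q=I-\Pi$ and $D^{-1/2}HD^{-1/2}=I+X$. These equations imply
$$D^{1/2}VD^{1/2}=\big(Q(I+X)Q\big)^\dagger .$$

The total weight active at $i$ is at most $2D_i$. It follows that $\|X\|\le C\eta$ and $|X_{ii}|\le C\eta^2$. The last displayed matrix therefore lies between $Q/2$ and $2Q$, and equals $Q-QXQ+O(\eta^2)$ in operator norm. Its diagonal entries are the $R_i$. Finally,
$$\operatorname{tr}(QXQ)=\operatorname{tr}X-\operatorname{tr}(\Pi X)=O(n\eta^2+m\eta).$$
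∎

### A.4 Proofs for the results in Section 3.3

Since $m,N\le n$, we may assume that $\eta$ is smaller than a constant depending on $B$. We may also assume that $\eta>0$.

By (4) and Gaussian concentration, we can choose $c_0,C_0$ so that
$$\mathcal Y'=\{y:\|y\|\le C_0\sqrt n,\ r_\pm\ge2c_0\sqrt n\}\subset\mathcal Y$$
has probability at least $1-Ce^{-cn}$. The same holds after setting a fixed number of labels to zero. We use the selections of Lemma 3.

Define
$$\bar g_i=|(Ey^+)_i|+|(Ey^-)_i| .$$
This variable is independent of $y_i$, and $\|\bar g\|\le C\eta\|y\|$. On $\mathcal Y$, we have $|g_i^\sigma|+|b_i^\sigma|\le C\bar g_i$.

Let $\kappa(t)=\max(-t,-2t)$, so that $\kappa(t)+t=(-t)_+$. Put
$$x_i^\sigma=\sigma K_{ii}\hat\rho_\sigma v_i-\kappa(g_i^\sigma),\qquad p_i^\sigma=\frac1{\rho_\sigma}\sum_{j:\sigma_j=\sigma,\ z_{ji}>0}w_j,$$
$$W_i=\beta v_i-y_i+\sum_\sigma\sigma\Big[(x_i^\sigma)_++\min\{(\sigma y_i-b_i^\sigma)_+,\ell_i^\sigma\}\Big].$$
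The sign of $x_i^\sigma$ predicts whether the neurons of sign $\sigma$ are active at $i$. The number $p_i^\sigma$ is the weighted fraction that is active, and $W_i$ is the residual of this one-sample description.

**Lemma 4.** *For $y\in\mathcal Y$, there are $e_i\ge0$ with $\sum_ie_i^2\le Cn\eta^4$ such that the following hold, where $\Delta_i=e_i+(\bar g_ie_i^2)^{1/3}$ and $C_*$ is a constant.*

*(a) $(x_i^\sigma)^2\,|p_i^\sigma-\mathbf 1\{x_i^\sigma>0\}|\le e_i^2$.*

*(b) $|y_i|\le C(\sqrt n|v_i|+\bar g_i+e_i)$. If $y_i\ne0$, then $\sqrt n/D_i\le C(1+\bar g_i/|y_i|+e_i^2/y_i^2)$.*

*(c) $|W_i|\le C_*\Delta_i$. If $C_*\Delta_i<\sigma y_i-b_i^\sigma<\ell_i^\sigma-C_*\Delta_i$, then $|x_i^\sigma|\le C_*\Delta_i$.*

**Proof.** (a) Fix a neuron $j$ of sign $\sigma$, and put
$$h_j=\rho_\sigma E\lambda_j,\qquad k=\sigma K_{ii}\rho_\sigma v_i,\qquad s_{ji}=\mathbf 1\{z_{ji}>0\}.$$
Lemma 2 gives $\|h_j-g^\sigma\|\le C\eta^2\sqrt n$. Lemma 1(i) gives $\rho_\sigma(z_{ji})_+=s_{ji}(k+h_{ji})$.

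If $k\le0$, Lemma 1(i) also gives $s_{ji}=\mathbf 1\{k+h_{ji}>0\}$. If $k>0$, Lemma 1(ii) gives
$$k+h_{ji}\ge(1-2\eta)k/2\ \text{ when }s_{ji}=1,\qquad h_{ji}\le-(1-2\eta)k/2\ \text{ when }s_{ji}=0 .$$
In all cases, $s_{ji}=\mathbf 1\{k>\kappa(h_{ji})\}$ unless $|k-\kappa(h_{ji})|\le C\eta|h_{ji}|$.

For a large constant $C'$, define
$$e_{ji}=C'\big(|h_{ji}-g_i^\sigma|+\eta\bar g_i+\eta^2\sqrt n|v_i|\big),\qquad e_i^2=\sum_j\frac{w_j}{\rho_{\sigma_j}}e_{ji}^2 .$$
Then $\sum_ie_i^2\le Cn\eta^4$. By the last estimate of Lemma 2, $s_{ji}=\mathbf 1\{x_i^\sigma>0\}$ unless $|x_i^\sigma|\le e_{ji}$. Chebyshev's inequality gives (a).

We also obtain $\rho_\sigma(z_{ji})_+=(x_i^\sigma)_++s_{ji}\ell_i^\sigma+O(e_{ji})$. Let $x^\sigma(t)$ denote $x_i^\sigma$ with $v_i$ replaced by $t$, and put $\Phi(t)=\beta t+\sum_\sigma\sigma(x^\sigma(t))_+$. Then (2) becomes
$$y_i=\Phi(v_i)+p_i^+\ell_i^+-p_i^-\ell_i^-+O(e_i).\tag{8}$$

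(b) We have $\Phi(t)=(\beta+K_{ii}\hat\rho_{\operatorname{sign}t})t+O(\bar g_i)$. So (8) gives the first bound, and also $\sqrt n|v_i|\le C(|y_i|+\bar g_i+e_i)$. Put $\delta=D_i/\sqrt n$. By (2) and the Cauchy–Schwarz inequality,
$$|y_i|\le D_i|v_i|+\sum_{j:z_{ji}>0}\frac{w_j}{\rho_{\sigma_j}}|h_{ji}|\le C\delta(|y_i|+\bar g_i+e_i)+C\sqrt\delta\,e_i .$$
One of the last two terms is at least $|y_i|/2$, which gives the second bound.

(c) Let $\mathcal G$ be the set of points
$$\big(t,\ \Phi(t)+p^+\ell_i^+-p^-\ell_i^-\big),$$
where $p^\sigma=\mathbf 1\{x^\sigma(t)>0\}$ if $x^\sigma(t)\ne0$, and $p^\sigma\in[0,1]$ otherwise. This is a connected nondecreasing curve.

If $\ell_i^\sigma>0$, the curve has a vertical segment at $\sigma t=2\ell_i^\sigma/(K_{ii}\hat\rho_\sigma)$. On this segment, $\sigma$ times the ordinate ranges over $[\tilde b^\sigma,\tilde b^\sigma+\ell_i^\sigma]$, where
$$\tilde b^\sigma=\frac{2\beta\ell_i^\sigma}{K_{ii}\hat\rho_\sigma}-\Big(g_i^{-\sigma}-\frac{2\hat\rho_{-\sigma}}{\hat\rho_\sigma}\ell_i^\sigma\Big)_+=b_i^\sigma+O(e_i).$$
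By monotonicity, every $(t,s)\in\mathcal G$ satisfies
$$s=\Phi(t)+\sum_\sigma\sigma\min\{(\sigma s-\tilde b^\sigma)_+,\ell_i^\sigma\}.\tag{9}$$

If $\Delta_i=0$, then (a) and (8) put $(v_i,y_i)$ on $\mathcal G$. Otherwise, take $t_\pm=v_i\pm C\Delta_i/\sqrt n$, with $C$ large enough that both $x^\sigma$ move by more than $\Delta_i$. By (a), the values of $p^\pm$ at $t_+$ satisfy
$$p^+\ge p_i^+-e_i^2/\Delta_i^2,\qquad p^-\le p_i^-+e_i^2/\Delta_i^2 .$$
Since $\bar g_ie_i^2/\Delta_i^2\le\Delta_i$, equation (8) shows that the ordinate at $t_+$ is at least $y_i-C\Delta_i$. Likewise, the ordinate at $t_-$ is at most $y_i+C\Delta_i$. Hence some $(t,s)\in\mathcal G$ has
$$\sqrt n|t-v_i|+|s-y_i|\le C\Delta_i .$$
Equation (9) now bounds $W_i$. Under the hypothesis of the second claim, $(t,s)$ lies on the vertical segment, where $x^\sigma(t)=0$. This bounds $x_i^\sigma$. ∎

**Lemma 5.** *Let $I$ be a set of $k$ indices. Let $y^{(I)}$ be $y$ with these entries set to zero, and put $\Gamma=\sum_{i\in I}\bar g_i(y^{(I)})$. If $y^{(I)}\in\mathcal Y'$ and $\eta$ is small in terms of $k$, then*
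$$\mathbb P\big(y\in\mathcal Y,\ I\subset T\mid y^{(I)}\big)=\prod_{i\in I}\phi(\theta_i)\,(\ell_i^++\ell_i^-)(y^{(I)})+O_k\big((\eta+\Gamma)\Gamma^k\big).$$

**Proof.** The event forces $\|y_I\|\le C\Gamma+C\eta\|y_I\|$, so $\|y_I\|\le C\Gamma\le C\eta\sqrt n$. Throughout this range of $y_I$, we have $y\in\mathcal Y$. Moreover, $\|y^\sigma\|$ and $r_\sigma$ differ from their values at $y^{(I)}$ by factors $1+O(\eta)$, and $(Ey^\sigma)_i$ changes by $O(\eta\Gamma)$. The endpoints of the spike intervals therefore move by $O(\eta\Gamma)$.

The event is thus sandwiched between two product events. In each, $y_i$ lies in a subset of $[-C\Gamma,C\Gamma]$ of length $(\ell_i^++\ell_i^-)(y^{(I)})+O(\eta\Gamma)$. Its density there is $\phi(\theta_i)+O(\Gamma)$. ∎

**Proof of Theorem 2.** Put $\tau=\eta^{6/5}$. In Steps 1–3, expectations are restricted to $\mathcal Y$, which changes the conclusions by $O(e^{-cn})$.

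If $i\in T$, then $|y_i|\le C\bar g_i$. Since $y_i$ has a bounded density and is independent of $\bar g_i$,
$$\mathbb EN\le Cn\eta,\qquad\mathbb E\sum_{i\in T}\bar g_i\le Cn\eta^2 .\tag{10}$$
The argument of Lemma 5 also gives the following fact.

**(F)** If $y\in\mathcal Y$ and $|y_i|\le C(\bar g_i+\tau)$, then $b_i^\sigma$, $\ell_i^\sigma$ and $\sqrt n\,\kappa(g_i^\sigma)/\hat\rho_\sigma$ are within $C\eta\bar g_i$ of numbers that depend only on the other labels.

*Step 1: exceptional samples.* Let $C_1=2\max(C_*,1)$, and define the event
$$\mathcal X_i=\{e_i\ge\tau\}\cup\{\min_\sigma|x_i^\sigma|\le C_1\tau\}.$$
We claim that
$$\mathbb E\sum_i\mathbf 1\{|y_i|\ge\tau\}\,\mathbf 1_{\mathcal X_i}\,\sqrt n\,\partial_iv_i\le Cn\tau.\tag{11}$$

First consider $e_i\ge\tau$. By Lemmas 3 and 4(b), the summand is at most $C(e_i^2/\tau^2+\bar g_i/|y_i|)$. We have
$$\sum_i\frac{e_i^2}{\tau^2}\le\frac{Cn\eta^4}{\tau^2},\qquad\mathbb E\sum_i\frac{\bar g_i^2}{y_i^2}\mathbf 1\{|y_i|\ge\tau\}\le\frac{Cn\eta^2}{\tau}.$$
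By Cauchy–Schwarz, these indices contribute at most $Cn(\eta^4\tau^{-2}+\eta^3\tau^{-3/2})\le Cn\tau$.

Next consider $e_i<\tau$ and $|x_i^\sigma|\le C_1\tau$. Lemma 4(b) gives $|y_i|\le C(\bar g_i+\tau)$. By (F), $\sqrt n\,v_i$ lies in an interval of length $C(\tau+\eta\bar g_i)$ determined by the other labels. Since $v_i$ is nondecreasing in $y_i$, the integral of $\sqrt n\,\partial_iv_i$ over the corresponding values of $y_i$ is at most that length. Summing over $i$ and $\sigma$ proves (11).

*Step 2: the lower bound.* Define
$$\Omega_\sigma=\{i:\sigma y_i>0\}\setminus T,\qquad f^\sigma=D^{-1/2}\sum_{j:\sigma_j=\sigma}w_j(z_j)_+ .$$
The vector $f^\sigma$ is in the range of $\Pi$. Lemma 2 and $D_i\le C\sqrt n$ give $\|f^\sigma\|^2\ge c\sqrt n$. Cauchy–Schwarz gives $(f_i^\sigma)^2\le2\sum_{j:\sigma_j=\sigma}w_jz_{ji}^2$.

Outside $\Omega_\sigma$, the vector $\hat y^\sigma$ has norm $O(\eta)$, and so does each $z_j$ of sign $\sigma$. Therefore
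$$\sum_{i\in\Omega_\sigma}\Pi_{ii}\ge\frac{\|f^\sigma_{\Omega_\sigma}\|^2}{\|f^\sigma\|^2}\ge1-C\eta^2 .$$
The sets $\Omega_+$, $\Omega_-$ and $T$ are disjoint. By Lemma 3,
$$m=\operatorname{tr}\Pi\ge2+N-C\eta^2-2\sum_{i\in T}R_i .$$

By Lemma 4(c), every $i\in T$ falls under at least one of three cases.

1. The label $y_i$ is within $C_1\tau$ of zero, or $\sigma y_i$ is within $C_1\tau$ of an endpoint of its spike interval. By (F), the expected number of such indices is $O(n\tau)$.
2. We have $\bar g_ie_i^2\ge\tau^3$. By (10) and Cauchy–Schwarz, their expected number is at most $\tau^{-3/2}\,\mathbb E\sum_{i\in T}\bar g_i^{1/2}e_i\le Cn\eta^3\tau^{-3/2}=Cn\tau$.
3. We have $|y_i|\ge\tau$, and $\mathcal X_i$ occurs.

Use $R_i\le2$ in the first two cases. In the third, use $R_i\le C\sqrt n\,\partial_iv_i$ and (11). This proves
$$\mathbb E(2+N-m)_+\le C\varepsilon.\tag{12}$$

*Step 3: the upper bound.* Let $\omega:\mathbb R^n\to[0,1]$ be a $C$-Lipschitz semialgebraic function that equals one on $\mathcal Y'$ and is supported in $\mathcal Y$. Put
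$$\chi_i=\omega(y)\min\{(|y_i|/\tau-1)_+,1\}.$$
On almost every line in direction $i$, the function $\chi_iW_i$ is continuous, semialgebraic and compactly supported. It is therefore absolutely continuous. Gaussian integration by parts gives
$$\mathbb E[\chi_i\partial_iW_i]=\mathbb E\big[\big((y_i-\theta_i)\chi_i-\partial_i\chi_i\big)W_i\big].$$
Fubini's theorem applies because, by (14) below, $\partial_iW_i$ is a nonnegative term plus a bounded one.

We bound the right side using $|W_i|\le C\Delta_i$. Hölder's inequality gives $\sum_i\Delta_i^2\le Cn\eta^{10/3}$, so the terms with $y_i-\theta_i$ contribute $O(n\eta^{5/3})$. The derivatives of $\omega$ contribute $O(e^{-cn})$. By Hölder's inequality and independence of $\bar g_i$ and $y_i$, the cutoffs at zero contribute at most
$$\frac C\tau\,\mathbb E\sum_i\mathbf 1\{|y_i|\le2\tau\}\Delta_i\le Cn\big(\eta^2\tau^{-1/2}+\eta^{5/3}\tau^{-1/3}\big)\le Cn\tau .$$
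Hence
$$\sum_i\mathbb E[\chi_i\partial_iW_i]=O(\varepsilon).\tag{13}$$

We now compute $\partial_iW_i$. The quantities $g_i^\sigma,\ell_i^\sigma,b_i^\sigma$ depend on $y_i$ only through $\|y^\pm\|$, so their derivatives are $O(\bar g_i|y_i|/n)$. Put
$$\hat D_i=\beta+K_{ii}\sum_\sigma\hat\rho_\sigma\mathbf 1\{x_i^\sigma>0\}.$$
Almost everywhere,
$$\partial_iW_i=\hat D_i\,\partial_iv_i-1+\mathbf 1\{i\in T\}+\sum_\sigma K_{ii}\mathbf 1\{x_i^\sigma>0\}v_i\,\partial_i\hat\rho_\sigma+O\Big(\frac{\bar g_i|y_i|}n\Big).\tag{14}$$

The last terms sum to $O(\eta)$. For the preceding terms, note that
$$\mathbf 1\{x_i^\sigma>0\}\,\sigma v_i=(\sigma v_i)_++O(\bar g_i/\sqrt n).$$
By Lemma 2, the vector with these entries is within $C\eta$ of $\hat y^\sigma$. Direct differentiation shows that $\sigma\nabla\hat\rho_\sigma$ is also within $C\eta$ of $\hat y^\sigma$. After multiplication by $\chi_i$ and summation over $i$, each sign therefore contributes $1+O(\eta)$ on $\mathcal Y'$. Also, $\sum_i\mathbb E(1-\chi_i)=O(\varepsilon)$. Combining (13) and (14),
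$$\mathbb E\sum_i\chi_i\hat D_i\,\partial_iv_i=n-2-\mathbb EN+O(\varepsilon).\tag{15}$$

Outside $\mathcal X_i$, Lemmas 2 and 4(a) give $\hat D_i\le(1+C\eta^2+Ce_i^2/\tau^2)D_i$. Since $R_i\le2$, this implies
$$\hat D_i\,\partial_iv_i\le R_i+C\eta^2+Ce_i^2/\tau^2 .$$
On $\mathcal X_i$, we use $\hat D_i\le C\sqrt n$ and (11). By Lemma 3, the left side of (15) is then at most
$$\mathbb E\sum_iR_i+C\varepsilon\le n-(1-C\eta)\,\mathbb Em+C\varepsilon .$$
Together with (10), this gives $\mathbb E(m-2-N)\le C\varepsilon$. With (12), it proves $\mathbb E|m-2-N|\le C\varepsilon$.

*Step 4: the mean.* Apply Lemma 5 with $I=\{i\}$ and sum over $i$. The errors total $O(n\eta^2+e^{-cn})$. When $y^{(i)}\in\mathcal Y'$, we also have
$$|\ell_i^\sigma(y)-\ell_i^\sigma(y^{(i)})|\le C\bar g_iy_i^2/n .$$
The expectations of these bounds sum to $O(\eta)$. Hence $\mathbb EN=\sum_i\phi(\theta_i)\mathbb E[\ell_i^++\ell_i^-]+O(\varepsilon)$, which proves the second statement. ∎

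### A.5 Proofs for the results in Section 3.4

**Proof of Theorem 3.** With probability at least $1-2e^{-n/2}$, all singular values of $A$ are within $2\sqrt{n/d}$ of one (Davidson and Szarek, 2001). So we may take $\eta=C\sqrt{n/d}$. By (4), $\mu\asymp n\eta$. Applying Theorem 2 conditionally on $A$ gives
$$\mathbb E|m-2-N|=o(1+\mu).$$

It remains to study $N$. If $d>n^4$, then $\mu\to0$, and $\mathbb EN\to0$ by (10). We may therefore assume $d\le n^4$, so that exponentially small errors are negligible below.

Fix $k$ and a set $I$ of size $k$. Condition on the rows and labels outside $I$. Evaluated at $y^{(I)}$, the quantities in (3) are
$$g_i^\sigma=r_\sigma\,a_i^TA^T\hat y^\sigma,\qquad i\in I,$$
where $A^T\hat y^\sigma$ involves only rows outside $I$. The pairs $(g_i^+,g_i^-)$ are thus conditionally independent centered Gaussian vectors. Outside an exponentially unlikely event, $g_i^\sigma$ has variance $(1+O(\eta))r_\sigma^2/d$. The conditional mean of $\ell_i^++\ell_i^-$ is then
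$$(1+O(\eta))\frac{r_++r_-}{\sqrt{2\pi d}} .$$
Moreover, $\mathbb E\Gamma^p=O(\eta^p)$ for each fixed $p$.

Lemma 5 and concentration of $\|y^\sigma\|$ now give, uniformly in $I$,
$$\mathbb P(I\subset T)=(1+o(1))\Big(\frac{\mathbb E\|y^+\|+\mathbb E\|y^-\|-2\beta}{\sqrt{2\pi d}}\Big)^k\prod_{i\in I}\phi(\theta_i).$$
Since $\phi(\theta_i)\asymp1$, summing over $I$ yields
$$\mathbb E[N(N-1)\cdots(N-k+1)]=(1+o(1))\mu^k .$$
The cases $k=1,2$ and Chebyshev's inequality give (i). Convergence of all factorial moments gives (ii). ∎
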